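# A Short Convergence Proof for Off-Policy Policy Optimization with Density-Ratio Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Jiang (2022) analyze two algorithms for a max-max-min formulation of offline policy optimization. Their main theorem says that the actor-critic method O-SPIM reaches a stationary point of the return, up to an explicit bias, with $O(\varepsilon^{-4})$ stochastic gradients. We give a short elementary proof that covers the bias bound and both of their critics. We also give a short proof of their $O(\varepsilon^{-3})$ rate for P-SREDA. The published bias bound omits one factor, and we show by example that the theorem is false without it. We prove the results with that factor restored, under the original assumptions.

## 1 INTRODUCTION

An offline learner must improve a policy from data that the policy did not generate. Density-ratio methods correct this mismatch by learning a weight function $w$ together with a value function $Q$. Huang and Jiang (2022), cited below as HJ, study $\max_\theta\max_{\zeta\in Z}\min_{\xi\in\Xi}\mathcal L^D$, where

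$$
\begin{aligned}
\mathcal L^D(\theta,\zeta,\xi)={}&(1-\gamma)\mathbb E_{\nu_D}[Q_\xi(s_0,\pi_\theta)]+\mathbb E_{d^D}\big[w_\zeta(s,a)\big(r+\gamma Q_\xi(s',\pi_\theta)-Q_\xi(s,a)\big)\big]\\
&+\tfrac{\lambda_Q}{2}\mathbb E_{d^D}[Q_\xi^2]-\tfrac{\lambda_w}{2}\mathbb E_{d^D}[w_\zeta^2].
\end{aligned}\tag{1}
$$

The goal is a *biased stationary point* of the return $J$:

$$
\mathbb E\|\nabla_\theta J(\pi_{\hat\theta})\|\le\varepsilon+\varepsilon_{reg}+\varepsilon_{func}+\varepsilon_{data}.\tag{2}
$$

We reprove their three results. Each simplification uses the fact that (1) is quadratic in $(\zeta,\xi)$.

**The bias.** A single bilinear identity converts errors in $(w,Q)$ into gradient errors. Completing a square bounds the mis-specification error, and one comparison of saddle points bounds the sampling error.

**P-SREDA.** Successive inner steps contract in mean square. This gives a one-paragraph induction, which replaces the chain of lemmas that HJ import from Luo et al. (2020).

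**O-SPIM.** A deterministic residual inequality handles the least-squares critic, so neither matrix concentration nor perturbation of inverses is needed. The extragradient critic is a contraction plus noise, so its variance reduction needs no analysis. For the actor, we sum two one-step inequalities instead of unrolling them.

**What changes in the statements.** The quantity $\varepsilon_1$ inside $\varepsilon_{func}$ must be multiplied by a factor $\ell^2/\lambda_{\max}^2$, defined in Section 3. Proposition 3.2 shows that (2) can fail otherwise. Also, (1) approximates $(1-\gamma)J$ rather than $J$, so the algorithms must be run at accuracy $(1-\gamma)\varepsilon$. The rates, $\varepsilon_{reg}$ and $\varepsilon_{data}$ are those of HJ.

### 1.1 Related works

We know of no other proof of HJ's theorems. The closest short analyses treat nonconvex-strongly-concave minimax problems (Lin et al., 2020; Guo et al., 2021; Chen et al., 2024). They concern different algorithms and do not address the bias. Our actor argument follows the pattern of Guo et al., who use the moving-average recursion of Wang et al. (2017).

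The other ingredients also have precedents. The link between the Lagrangian and the policy gradient is explained by Nachum and Dai (2020). Our mis-specification bound is a version of the energy-norm argument of Céa (1964). Pires and Szepesvári (2012) use deterministic perturbation bounds for least-squares value estimation. The extragradient inequality is classical (Korpelevich, 1976; Tseng, 1995). Contraction of recursive gradient steps comes from SARAH (Nguyen et al., 2017), and the normalized-step argument from SPIDER (Fang et al., 2018). From HJ we keep the calculation of the radii and the idea of controlling the projection by enlarging $Z$. We prove all of these steps below.

## 2 PRELIMINARY

### 2.1 Markov Decision Process

Consider a finite MDP with rewards in $[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $\nu_0$. Put $h=1-\gamma$. A policy $\pi$ has action values $Q^\pi\in[0,1/h]$, return $J(\pi)=\mathbb E_{\nu_0}[Q^\pi(s_0,\pi)]$ and normalized discounted occupancy $d^\pi$. Here $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$.

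The dataset is drawn from a state-action distribution $\mu$, which has full support as in HJ. Its empirical transition and initial distributions are $d^D$ and $\nu_D$. The dataset is fixed, and the expectation in (2) is over the algorithm. Let $w^\pi=d^\pi/\mu$, and let $d^\pi_\mu$ be the normalized occupancy started from $\mu$.

The function classes are $\mathcal W=\{\phi_w^\top\zeta:\zeta\in Z\}$ and $\mathcal Q=\{\phi_Q^\top\xi:\xi\in\Xi\}$, with $\|\phi_w\|,\|\phi_Q\|\le1$ and $Z,\Xi$ compact and convex. Set
$$C_{\mathcal W}=\max\{1,\max_Z\|\zeta\|\},\qquad C_{\mathcal Q}=\max_\Xi\|\xi\|,\qquad d=\max\{C_{\mathcal W},C_{\mathcal Q}\}.$$
Thus $Z\times\Xi$ has diameter at most $\sqrt8\,d$. We write $\mathcal P$ for Euclidean projection onto the feasible set.

With expectations over the dataset, define
$$K_w=\mathbb E[\phi_w\phi_w^\top],\quad K_Q=\mathbb E[\phi_Q\phi_Q^\top],\quad M=\mathbb E[\phi_w(\phi_Q-\gamma\phi_Q(s',\pi_\theta))^\top],$$
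as well as $u_R=\mathbb E[r\phi_w]$ and $u_\nu=\mathbb E[\phi_Q(s_0,\pi_\theta)]$. For $z=(\zeta,\xi)$,

$$
V_\theta(z):=\begin{pmatrix}-\nabla_\zeta\mathcal L^D\\ \nabla_\xi\mathcal L^D\end{pmatrix}=\mathbf B_\theta z+\begin{pmatrix}-u_R\\ hu_\nu\end{pmatrix},\qquad 
\mathbf B_\theta=\begin{pmatrix}\lambda_wK_w&M\\-M^\top&\lambda_QK_Q\end{pmatrix}.
$$

### 2.2 Assumptions

Let $\lambda_w,\lambda_Q>0$. HJ assume the following for all $\theta$ in a Euclidean space $\Theta$.

**A (Smooth policies).** $\theta\mapsto\pi_\theta(\cdot|s)$ is $L_\Pi$-Lipschitz in $\ell_1$, $\|\nabla\log\pi_\theta\|\le G$, and $\|\nabla^2\log\pi_\theta\|\le H$.

**B (Features).** The least singular values of $K_w$, $K_Q$ and the square matrix $M$ are at least $v_w,v_Q,v_M>0$.

**C (Coverage).** $d^{\pi_\theta}\le C\mu$ and $d_\mu^{\pi_\theta}\le C\mu$. Necessarily $C\ge1$.

A sample is a tuple $(s_0,s,a,r,s')$ drawn from the data. One-sample gradients are bounded on $\Theta\times Z\times\Xi$, and $\sigma^2$ denotes a bound on the variance of each of their three blocks. P-SREDA evaluates one sample at two policies, so there $Q(s,\pi)$ is the exact average in (1). In O-SPIM the actions may also be sampled.

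### 2.3 Useful Properties

Put $\lambda_{\max}=\max\{\lambda_w,\lambda_Q\}$, $\mu_\zeta=\lambda_wv_w\le\lambda_w$, $\mu_\xi=\lambda_Qv_Q\le\lambda_Q$ and $\mu_0=\min\{\mu_\zeta,\mu_\xi\}$. The off-diagonal blocks of $\mathbf B_\theta$ cancel in its quadratic form, so

$$\langle z,\mathbf B_\theta z\rangle\ge\mu_\zeta\|\zeta\|^2+\mu_\xi\|\xi\|^2,\qquad \|\mathbf B_\theta z\|\ge\mu_0\|z\|.\tag{3}$$

Hence $V_\theta$ has a unique zero $z^*(\theta)=(\zeta^*,\xi^*)$.

**Property 2.1.** We have $\|\xi^*\|\le R_\xi$ and $\|\zeta^*\|\le\min\{R_\zeta,R_0\}$, where
$$R_\zeta=\frac{\lambda_Q+(1-\gamma^2)/v_Q}{\lambda_w\lambda_Qv_w+v_M^2},\quad R_\xi=\frac{h\lambda_w+(1+\gamma)/v_w}{\lambda_w\lambda_Qv_Q+v_M^2},\quad R_0=\frac{1+(1+\gamma)R_\xi}{\mu_\zeta}.$$

As in HJ, $\Xi$ is the centered ball of radius $R_\xi$. The centered ball $Z$ has radius $R'=8\max\{R_0,1\}$ for P-SREDA and $R_\zeta$ for O-SPIM. In both cases $z^*(\theta)$ is feasible, so
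$$F(\theta):=\max_Z\min_\Xi\mathcal L^D=\mathcal L^D(\theta,z^*(\theta)).$$

Fix any
$$L\ge\max\{C_{\mathcal W}C_{\mathcal Q}(GL_\Pi+H),\ GC_{\mathcal W},\ GC_{\mathcal Q},\ 1+\gamma+\lambda_{\max}\}.$$
HJ's constant $L$ qualifies. Let $\kappa_\zeta=L/\mu_\zeta$, $\kappa_\xi=L/\mu_\xi$ and $\kappa=L/\mu_0$. All three are at least $1$.

**Property 2.2.** On $\Theta\times Z\times\Xi$, each of the nine Hessian blocks of (1) has norm at most $L$, even for a single sample. The map $z^*$ is $\sqrt2\kappa$-Lipschitz, and $\nabla F(\theta)=\nabla_\theta\mathcal L^D(\theta,z^*(\theta))$ is $3\kappa L$-Lipschitz.

Both properties are proved in Appendix A.

## 3 THE BIASED STATIONARY POINTS

Let $\mathcal L$ be the population version of (1). For fixed $\theta$, let $(w_{\mathcal L},Q_{\mathcal L})$ be its saddle point over all functions. Let $(w_\mu,Q_\mu)$, with parameter $z_\mu$, be its saddle point over $\mathcal W\times\mathcal Q$. Let $Q_w$ minimize $\mathcal L(\theta,w,\cdot)$ over all functions. The mis-specification errors, measured in $L^2(\mu)$, are
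$$\varepsilon_1=\sup_\theta\min_{w\in\mathcal W}\|w-w_{\mathcal L}\|_\mu^2,\qquad\varepsilon_2=\sup_{\theta,\,w\in\mathcal W}\min_{Q\in\mathcal Q}\|Q-Q_w\|_\mu^2.$$
The generalization error $\bar\varepsilon$ is the least number that bounds both $|\mathcal L-\mathcal L^D|$ on $\Theta\times Z\times\Xi$ and $\|\nabla_\theta(\mathcal L-\mathcal L^D)(\theta,z_\mu)\|^2$ for all $\theta$.

Let $P^\pi$ be the state-action transition operator, and define
$$p=\sqrt{\gamma C/h},\qquad \ell=\max\Big\{\lambda_{\max},\ \sup_\theta\|I-\gamma P^{\pi_\theta}\|_\mu\Big\},$$
$$\delta_w=\frac{C\lambda_Q(1+\lambda_wC)}{h^2},\qquad\delta_Q=\frac{C\lambda_w}{h}\Big(1+\frac{\lambda_Q}{h}\Big),$$
$$\varepsilon_{\mathcal W}=\frac{4\ell^2}{\lambda_Q\lambda_w}\varepsilon_1+\frac{2\lambda_{\max}}{\mu_\zeta}\varepsilon_2,\qquad
\varepsilon_{\mathcal Q}=\frac{8\ell^2\lambda_{\max}}{\lambda_Q^2\lambda_w}\varepsilon_1+\Big(2+\frac{4\lambda_{\max}^2}{\lambda_Q\mu_\zeta}\Big)\varepsilon_2.$$
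By (5) below, $\ell\le\max\{\lambda_{\max},1+p\}$. The bias terms are
$$
\begin{aligned}
\varepsilon_{reg}&=\tfrac Gh\big[(C+p\delta_w)\delta_Q+\gamma\delta_w/h\big],\\
\varepsilon_{func}&=\tfrac Gh\big[(\sqrt C+pC_{\mathcal W}+p\sqrt{\varepsilon_{\mathcal W}})\sqrt{\varepsilon_{\mathcal Q}}+\gamma C_{\mathcal Q}\sqrt{\varepsilon_{\mathcal W}}\big],\\
\varepsilon_{data}&=\big(2\kappa_\zeta\kappa_\xi+2\kappa_\zeta+2\kappa_\xi+\tfrac{\sqrt2}{2}\big)\sqrt{2\bar\varepsilon}.
\end{aligned}
$$
Replacing $\ell$ by $\lambda_{\max}$ gives exactly the expressions in HJ's Theorem 3.3.

**Theorem 3.1 (Bias).** For every $\theta$,
$$\|\nabla J(\pi_\theta)\|\le\|\nabla F(\theta)\|/h+\varepsilon_{reg}+\varepsilon_{func}+\varepsilon_{data}.$$
More precisely, $\|\nabla J\|\le G/(2h^2)$ always holds. If $\varepsilon_{reg}\le G/(2h^2)$, then $\|\nabla F/h-\nabla J\|\le\varepsilon_{reg}+\varepsilon_{func}+\varepsilon_{data}$.

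The proof of HJ's Proposition C.2 treats $\mathcal L$ as $\lambda_{\max}$-smooth in $(w,Q)$, which overlooks the bilinear term. This affects the truth of the conclusion.

**Proposition 3.2.** With $\lambda_{\max}$ in place of $\ell$, there is an instance satisfying Assumptions A–C on which both algorithms violate (2) for all small $\varepsilon$.

The proofs are in Appendix B.

## 4 STRATEGY 1: P-SREDA

Write $x=(\theta,\zeta)$ and $\Phi(x)=\min_\Xi\mathcal L^D(x,\cdot)$. P-SREDA maintains an estimate $(v,u)$ of $(\nabla_x\mathcal L^D,\nabla_\xi\mathcal L^D)$. After every move of $(x,\xi)$, it draws $S_2$ fresh samples and adds the change in their mean gradient to $(v,u)$. Iteration $k=0,\dots,K-1$ has three steps.

1. If $q$ divides $k$, reset $(v,u)$ to the mean gradient of $S_1$ fresh samples. In either case, call the current estimate $(v_k,u_k)$.
2. Move to $x_{k+1}=\mathcal P(x_k+\eta_kv_k)$.
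3. From $\xi^0=\xi_k$, take steps $\xi^{j+1}=\mathcal P(\xi^j-\lambda u^j)$ for $j=0,\dots,m$, where $u^j$ is the current estimate. Draw $i$ uniformly from $\{1,\dots,m\}$. Continue from $\xi_{k+1}=\xi^i$ with the estimate held at that point.

The output $\hat x$ is uniform on $x_0,\dots,x_{K-1}$. All inner steps are projected, as feasibility requires; the listing of Luo et al. omits the first projection.

Let $\rho(\xi,u)=\|\xi-\mathcal P(\xi-\lambda u)\|/\lambda$ and $\delta=\varepsilon/\kappa_\xi$. The initial $\xi_0$ comes from the strongly convex solver PiSARAH. We use only its specification (Luo et al., 2020, Section 4.1 and Appendix C): with $O(\kappa_\xi^2\varepsilon^{-2}\log(\kappa_\xi/\varepsilon))$ gradients it achieves $\mathbb E\rho(\xi_0,\nabla_\xi\mathcal L^D(x_0,\xi_0))^2\le\delta^2$.

**Theorem 4.1.** Let $0<\varepsilon<1$ and $\Delta_\Phi=\sup\Phi-\Phi(x_0)$. Choose
$$\lambda=\frac1{8L},\qquad\eta_k=\min\Big\{\frac{\varepsilon}{5\kappa_\xi L\|v_k\|},\frac1{10\kappa_\xi L}\Big\},\qquad q=\lceil1/\varepsilon\rceil,$$
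$$S_1\ge6\sigma^2/\delta^2,\qquad S_2\ge38\kappa_\xi q,\qquad m\ge128\kappa_\xi,\qquad K\ge50\kappa_\xi L\Delta_\Phi/\varepsilon^2.$$
Then $\mathbb E\|\nabla\Phi(\hat x)\|\le26\varepsilon$, and parameters of these orders cost $O(\kappa_\xi^3\varepsilon^{-3})$ stochastic gradients. Running at accuracy $h\varepsilon/[26(1+4\kappa_\zeta\kappa_\xi)]$ gives (2) at cost $O(\varepsilon^{-3})$.

The step sizes are those of HJ's Theorem D.5. Its values of $S_1,S_2,m$ also qualify, reading $\varepsilon^{-2}$ for the misprinted $\varepsilon^2$ in $S_1$. The proof is in Appendix C and is not needed for Section 5.

## 5 STRATEGY 2: O-SPIM

The critic of O-SPIM is any routine with the following property.

**Condition 5.1.** Given $\theta$ and a feasible $\bar z$, the oracle returns a feasible $\hat z$ with
$$\mathbb E\|\hat z-z^*(\theta)\|^2\le\tfrac\beta2\mathbb E\|\bar z-z^*(\theta)\|^2+c.$$

O-SPIM starts from $\theta_0$ and a feasible $z_{-1}$. At time $t=0,\dots,T$ it obtains $z_t$ by calling the oracle at $(\theta_t,z_{t-1})$. It then computes the mean $\hat g_t$ of $N_\theta$ fresh $\theta$-gradients at $(\theta_t,z_t)$, and sets
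$$g_0=\hat g_0,\qquad g_t=(1-\alpha)g_{t-1}+\alpha\hat g_t\ \ (t\ge1),\qquad\theta_{t+1}=\theta_t+\eta g_t.$$
The output $\hat\theta$ is uniform on $\theta_0,\dots,\theta_T$.

### 5.1 Analysis of O-SPIM

**Theorem 5.2 (Main theorem).** Let $\varepsilon>0$, $\varepsilon'=h\varepsilon$ and $\Delta=\sup F-F(\theta_0)$. Suppose that $\alpha\in[\frac12,1]$, $\beta\le\frac12$, and
$$\eta\le\frac1{7\kappa L},\qquad N_\theta\ge\frac{36\sigma^2}{\varepsilon'^2},\qquad c\le\frac{\varepsilon'^2}{30L^2},\qquad T\ge\frac{\max\{6\Delta/\eta,\ 96\beta L^2d^2\}}{\varepsilon'^2}.$$
Then O-SPIM satisfies (2). With either oracle of Section 5.2, these conditions can be met at total cost $O(\varepsilon^{-4})$.

The values of $\alpha,\beta,\eta,N_\theta,T$ in HJ's Theorem F.4, evaluated at $\varepsilon'$, satisfy these conditions. So does the tolerance $c$ in its proof. Their choice $\beta=O(\varepsilon^2)$ costs the second oracle a logarithmic factor, which they suppress. Taking $\beta=\frac12$ removes it. The proof is in Appendix E.

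### 5.2 Concrete Examples of the Oracle

Fix $\theta$ and drop it from the notation. Let $\hat V$, with matrix $\hat{\mathbf B}$, denote $V$ computed from $N$ fresh samples. Both oracles need $N=O(\varepsilon^{-2})$, as in HJ, though our constants differ from theirs.

#### 5.2.1 The Least-Square Oracle

This oracle solves $\hat V(\tilde z)=0$ and returns $\hat z=\mathcal P(\tilde z)$. If a sampled Gram matrix is singular, it returns any feasible point. (HJ's closed form for $\tilde z$ misprints the sign of the $u_\nu$ terms.)

**Theorem 5.3.** Condition 5.1 holds with $\beta=0$ and $c=(32L^2d^2+4\sigma^2)/(\mu_0^2N)$.

#### 5.2.2 The Extragradient Oracle

Let $\mathbf E=\operatorname{diag}(\eta_\zeta I,\eta_\xi I)$, and let $\hat V_k,\hat V_k'$ use fresh batches, possibly separate ones for the two blocks. HJ's algorithm SVREB sets $z_1=\mathcal P(z_0-\mathbf E\hat V_0(z_0))$ and then
$$
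\begin{aligned}
z_{k+1/2}&=\mathcal P\big(z_k-\mathbf E[\hat V_k(z_k)-\hat V_k(z_{k-1})+\hat V_{k-1}(z_{k-1})]\big),\\
z_{k+1}&=\mathcal P\big(z_k-\mathbf E[\hat V'_k(z_{k+1/2})-\hat V'_k(z_{k-1})+\hat V_{k-1}(z_{k-1})]\big).
\end{aligned}
$$

From here on, $|X|=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$.

**Theorem 5.4.** Let $\eta_-\le\eta_+$ be the two step sizes, and let $\omega=\min\{\eta_\zeta\mu_\zeta,\eta_\xi\mu_\xi\}$. If $\eta_+\le1/[2(1+\gamma+\lambda_{\max})]$, as holds for HJ's step sizes, then
$$|z_K-z^*|\le2\sqrt{\eta_+/\eta_-}\,(1-\omega/4)^{K-1}|z_0-z^*|+\frac{30\eta_+\sigma}{\omega\sqrt N}.$$
Thus Condition 5.1 holds with $K=O(\log(2/\beta))$ and $N=O(1/c)$.

Both theorems are proved in Appendix D.

## 6 CONCLUSION

HJ's guarantees follow from elementary estimates for a quadratic saddle problem, once the mis-specification term includes the norm of the Bellman operator. Proposition 3.2 also affects how the bound should be read. Weakening the regularization can amplify the error $\varepsilon_1$, even when $\lambda_w=\lambda_Q$.

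## A Proofs of the Useful Properties

**Property 2.1.** Eliminating one variable from $V_\theta(z^*)=0$ gives
$$
\begin{aligned}
(\lambda_w\lambda_QK_w+MK_Q^{-1}M^\top)\zeta^*&=\lambda_Qu_R+hMK_Q^{-1}u_\nu,\\
(\lambda_w\lambda_QK_Q+M^\top K_w^{-1}M)\xi^*&=M^\top K_w^{-1}u_R-h\lambda_wu_\nu.
\end{aligned}
$$
The bounds $R_\zeta,R_\xi$ follow from $K_w,K_Q\preceq I$, $\|M\|\le1+\gamma$ and $\|u_R\|,\|u_\nu\|\le1$. The bound $R_0$ follows from $\lambda_wK_w\zeta^*=u_R-M\xi^*$. ∎

**Property 2.2.** Use $\nabla\pi=\pi\nabla\log\pi$ and $\nabla^2\pi=\nabla\pi(\nabla\log\pi)^\top+\pi\nabla^2\log\pi$. Since $h+\gamma C_{\mathcal W}\le C_{\mathcal W}$, the $\theta\theta$, $\theta\zeta$ and $\theta\xi$ blocks are bounded by $C_{\mathcal W}C_{\mathcal Q}(GL_\Pi+H)$, $GC_{\mathcal Q}$ and $GC_{\mathcal W}$. The remaining blocks are bounded by $\lambda_w$, $\lambda_Q$ and $1+\gamma$. In particular,

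$$\|\nabla_\theta\mathcal L^D(\theta,z)-\nabla_\theta\mathcal L^D(\theta',z')\|\le L\|\theta-\theta'\|+\sqrt2L\|z-z'\|.\tag{4}$$

For $z'=z^*(\theta')$, (3) gives
$$\mu_0\|z'-z^*(\theta)\|\le\|V_\theta(z')\|=\|V_\theta(z')-V_{\theta'}(z')\|\le\sqrt2L\|\theta-\theta'\|.$$
The solution $z^*$ of the linear system is differentiable in $\theta$, and $\nabla_z\mathcal L^D$ vanishes there. The chain rule gives the formula for $\nabla F$. By (4), its Lipschitz constant is at most $L+2\kappa L\le3\kappa L$. ∎

## B The Analysis of Bias

### B.1 Proof of Theorem 3.1

Fix $\theta$. Norms, inner products and adjoints of functions are taken in $L^2(\mu)$. Put $P=P^\pi$, $A=I-\gamma P$, $b=h\nu_0\pi/\mu$ and $\psi=\nabla\log\pi$. The Bellman equations say that $AQ^\pi$ is the mean reward and that $A^*w^\pi=b$. Hence
$$\mathcal L(w,Q)=\langle b,Q\rangle+\langle w,A(Q^\pi-Q)\rangle+\tfrac{\lambda_Q}2\|Q\|^2-\tfrac{\lambda_w}2\|w\|^2.$$

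By Jensen's inequality, a Markov kernel $U$ with $\mu U\le C'\mu$ has norm at most $\sqrt{C'}$. The kernel $hA^{-1}$ sends $\mu$ to $d^\pi_\mu$, and $h\gamma\mu P\le d_\mu^\pi$. Also $0\le b\le w^\pi\le C$ and $\mathbb E_\mu w^\pi=1$. Therefore

$$\|A^{-1}\|\le\sqrt C/h,\qquad\|\gamma P\|\le p,\qquad\|b\|\le\|w^\pi\|\le\sqrt C.\tag{5}$$

The $\theta$-gradient of $\mathcal L$ is $\Gamma(w,Q)=\langle b+\gamma P^*w,Q\psi\rangle$. By the policy gradient theorem, $h\nabla J=\langle w^\pi,Q^\pi\psi\rangle=\Gamma(w^\pi,Q^\pi)$. Expanding gives
$$\Gamma(w+x,Q+y)-\Gamma(w,Q)=\langle b+\gamma P^*(w+x),y\psi\rangle+\gamma\langle x,P(Q\psi)\rangle.$$
The score $\psi$ has mean zero in each state, so we may subtract any constant $t$ from $Q$ in the last term. Thus

$$\|\Gamma(w+x,Q+y)-\Gamma(w,Q)\|\le G\big[(\|b+\gamma P^*w\|+p\|x\|)\|y\|+\gamma\|Q-t\|_\infty\|x\|\big].\tag{6}$$

The same centering, with $\|Q^\pi-\frac1{2h}\|_\infty\le\frac1{2h}$, gives $\|\nabla J\|\le G/(2h^2)$. We may therefore assume $\varepsilon_{reg}\le G/(2h^2)$, that is,

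$$X+Y\le\frac1{2h},\qquad\text{where } X=(C+p\delta_w)\delta_Q,\quad Y=\gamma\delta_w/h.\tag{7}$$

We pass from $(w^\pi,Q^\pi)$ to the empirical saddle point in three steps.

**Regularization.** Let $x=w_{\mathcal L}-w^\pi$ and $y=Q_{\mathcal L}-Q^\pi$. Stationarity says $A^*x=\lambda_Q(Q^\pi+y)$ and $Ay=-\lambda_w(w^\pi+x)$, so
$$(AA^*+\lambda_w\lambda_Q)x=\lambda_Q(AQ^\pi-\lambda_ww^\pi),\qquad(A^*A+\lambda_w\lambda_Q)y=-\lambda_w(A^*w^\pi+\lambda_QQ^\pi).$$
Pair these equations with $x$ and $y$ and use (5). This gives $\|A^*x\|\le\lambda_Q(1+\lambda_wC)/h$ and $\|Ay\|\le\lambda_w\sqrt C(1+\lambda_Q/h^2)$. Applying (5) again,
$$\|x\|\le\delta_w,\qquad\|y\|\le\delta_Q+\gamma C\lambda_w\lambda_Q/h^3\le\delta_Q(1+hY).$$
Apply (6) at $(w^\pi,Q^\pi)$, where $b+\gamma P^*w^\pi=w^\pi$, with $t=1/(2h)$. Since $hX\le\frac12$,
$$\|\Gamma(w_{\mathcal L},Q_{\mathcal L})-h\nabla J\|\le G[X(1+hY)+Y/2]\le G(X+Y)=h\varepsilon_{reg}.$$

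**Mis-specification.** We have $Q_w=(A^*w-b)/\lambda_Q$. Completing the square in $Q$ and then in $w$ gives
$$2\mathcal L(w,Q)=2\mathcal L(w_{\mathcal L},Q_{\mathcal L})-\mathcal E(w)+\lambda_Q\|Q-Q_w\|^2,$$
where
$$\mathcal E(w):=\lambda_w\|w-w_{\mathcal L}\|^2+\lambda_Q\|Q_w-Q_{\mathcal L}\|^2\le\frac{2\ell^2}{\lambda_Q}\|w-w_{\mathcal L}\|^2.$$
For every $w\in\mathcal W$, the minimum of $\|Q-Q_w\|^2$ over $\mathcal Q$ lies in $[0,\varepsilon_2]$. The max-min pair therefore satisfies
$$\|Q_\mu-Q_{w_\mu}\|^2\le\varepsilon_2,\qquad\mathcal E(w_\mu)\le\min_{\mathcal W}\mathcal E+\lambda_Q\varepsilon_2\le2\ell^2\varepsilon_1/\lambda_Q+\lambda_Q\varepsilon_2.$$
It follows that
$$\|w_\mu-w_{\mathcal L}\|^2\le\mathcal E(w_\mu)/\lambda_w\le\varepsilon_{\mathcal W},\qquad\|Q_\mu-Q_{\mathcal L}\|^2\le2\varepsilon_2+2\mathcal E(w_\mu)/\lambda_Q\le\varepsilon_{\mathcal Q}.$$
Apply (6) at $(w_\mu,Q_\mu)$ with $t=0$, using $\|b+\gamma P^*w_\mu\|\le\sqrt C+pC_{\mathcal W}$. The result is
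$$\|\Gamma(w_\mu,Q_\mu)-\Gamma(w_{\mathcal L},Q_{\mathcal L})\|\le h\varepsilon_{func}.$$

**Sampling.** Since $z^*$ and $z_\mu$ are saddle points of $\mathcal L^D$ and $\mathcal L$,
$$\tfrac{\mu_\zeta}2\|\zeta^*-\zeta_\mu\|^2+\tfrac{\mu_\xi}2\|\xi^*-\xi_\mu\|^2\le\mathcal L^D(\zeta^*,\xi_\mu)-\mathcal L^D(\zeta_\mu,\xi^*)\le2\bar\varepsilon.$$
The last step holds because the same difference for $\mathcal L$ is nonpositive. Property 2.2 and Cauchy–Schwarz give
$$\|\nabla F-\Gamma(w_\mu,Q_\mu)\|\le\Big(1+2L\sqrt{\tfrac{\mu_\zeta+\mu_\xi}{\mu_\zeta\mu_\xi}}\Big)\sqrt{\bar\varepsilon}.$$
It remains to compare constants. We have $X+Y\ge\lambda_w\lambda_Q(h^{-2}+\gamma h^{-3})=\lambda_w\lambda_Q/h^3$, so (7) gives $\mu_\zeta\mu_\xi\le h^2/2$. Also $\mu_\zeta+\mu_\xi\le2\lambda_{\max}\le L^2/2$. Each term in the parentheses is therefore at most $h\kappa_\zeta\kappa_\xi$, and the whole bound is at most $h\varepsilon_{data}$.

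Adding the three estimates proves the theorem. ∎

### B.2 Proof of Proposition 3.2

Take one state, actions $a=\pm1$, reward $r(a)=(1+a)/2$ and $\gamma=0$. Let $\mu$ be uniform and let the dataset contain each action once, so $\bar\varepsilon=0$. For small $\tau>0$, set
$$\lambda_w=\lambda_Q=\tau,\qquad\phi_w\equiv\tau,\qquad\phi_Q\equiv1,\qquad\pi_\theta(a)=\tfrac12(1+a\tau^3\sin\theta).$$
The assumptions hold with $G=2\tau^3$, $C=2$, $v_w=\tau^2$, $v_Q=1$ and $v_M=\tau$. Both function classes consist of constants, and
$$w^\pi=1+a\tau^3\sin\theta,\qquad w_{\mathcal L}=\frac{w^\pi+\tau r}{1+\tau^2},\qquad Q_w=\frac{w-w^\pi}{\tau}.$$

For O-SPIM, the constants in $\mathcal W$ range up to $\tau R_\zeta\in[1/\tau,2/\tau]$, and those in $\mathcal Q$ up to $R_\xi\ge1/(2\tau^4)$. So the means of $w_{\mathcal L}$ and $Q_w$ lie in their classes, and $\varepsilon_1\le\tau^2$, $\varepsilon_2\le\tau^4$. With $\lambda_{\max}$ in place of $\ell$, we get $\varepsilon_{\mathcal Q}=8\varepsilon_1+(2+4\tau^{-2})\varepsilon_2=O(\tau^2)$. The total claimed bias is then $O(\tau^4)$, whereas $\nabla J(\pi_0)=\tau^3/2$.

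The objective (1) does not depend on $\theta$, so the algorithm started at $\theta_0=0$ stays there. If actions are sampled, HJ's parameters give $T=96$ and $N_\theta\to\infty$ as $\varepsilon\to0$, so $\hat\theta\to0$ in probability. In either case (2) fails.

P-SREDA has a larger $Z$, so we change the instance. Keep the policies, rewards and data, and take $\phi_w\equiv\phi_Q\equiv1$ and $\lambda_w=\lambda_Q=\tau$. Again $\theta$ never moves, and $\nabla J(\pi_0)=\tau^3/2$. The same is true with the original features. The violation of (2) just computed therefore applies to the output of P-SREDA as well, with the bias terms evaluated on the balls of radii $R_\zeta,R_\xi$. This is the sense in which the proposition covers P-SREDA: we do not claim a counterexample when its bias terms are evaluated on the enlarged ball of radius $R'$. ∎

The failure for O-SPIM persists for small $\gamma>0$ by continuity. In this example a valid coefficient of $\varepsilon_1$ in $\varepsilon_{\mathcal Q}$ must have order at least $\tau^{-2}=\ell^2/\lambda_{\max}^2$, which is the factor we restore.

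## C Proof for Strategy 1

**Tracking.** Let $E_k=(v_k,u_k)-\nabla\mathcal L^D(x_k,\xi_k)$. We show by induction that

$$|E_k|^2\le\frac{\delta^2}2\Big(1+\frac{k\bmod q}q\Big),\qquad|\rho(\xi_k,u_k)|\le3\delta.\tag{8}$$

A reset has mean-square error at most $3\sigma^2/S_1\le\delta^2/2$, and $\rho$ is $1$-Lipschitz in $u$. This gives the case $k=0$.

Assume (8) at $k$. The $x$-step has length at most $\delta/(5L)$, so it changes $u$ by at most $\delta$. Hence $|\xi^1-\xi^0|\le4\lambda\delta$. For $j\ge1$ we have $u^j-u^{j-1}=\lambda_Q\hat K_Q(\xi^j-\xi^{j-1})$, with a freshly sampled Gram matrix $\hat K_Q$. Since projection is nonexpansive,
$$\|\xi^{j+1}-\xi^j\|\le\|(I-\lambda\lambda_Q\hat K_Q)(\xi^j-\xi^{j-1})\|.$$
This matrix lies between $0$ and $I$, so it dominates its square. Its mean is at most $(1-\frac1{8\kappa_\xi})I$. Summing a geometric series,
$$\sum_j|\xi^{j+1}-\xi^j|^2\le128\kappa_\xi\lambda^2\delta^2=2\kappa_\xi\delta^2/L^2.$$
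At the random index $i$, it follows that $|\rho(\xi^i,u^i)|^2\le128\kappa_\xi\delta^2/m\le\delta^2$.

The increments of the estimation error are martingale differences, and sample gradients are $3L$-Lipschitz. So the mean-square error grows during the iteration by at most
$$\frac{9L^2}{S_2}\Big(\frac{\delta^2}{25L^2}+\frac{2\kappa_\xi\delta^2}{L^2}\Big)\le\frac{\delta^2}{2q}.$$
If a reset follows, it changes $u$ by at most $2\delta$ in root mean square. This proves (8) at $k+1$.

**The envelope.** The map $\xi\mapsto\mathcal P(\xi-\lambda\nabla_\xi\mathcal L^D(x,\xi))$ is a $(1-\lambda\mu_\xi)$-contraction that fixes the minimizer $\xi(x)$. Hence
$$\|\xi-\xi(x)\|\le\rho(\xi,\nabla_\xi\mathcal L^D(x,\xi))/\mu_\xi.$$
Taking $\xi=\xi(x')$ shows that $\xi(\cdot)$ is $\sqrt2\kappa_\xi$-Lipschitz. The envelope formula $\nabla\Phi(x)=\nabla_x\mathcal L^D(x,\xi(x))$ then shows that $\nabla\Phi$ is $4\kappa_\xi L$-Lipschitz. Taking $\xi=\xi_k$ and using (8), the error $e_k=v_k-\nabla\Phi(x_k)$ satisfies
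$$|e_k|\le\delta+4\sqrt2\kappa_\xi\delta\le7\varepsilon.$$
Finally, $\Phi(\theta,\cdot)$ is a minimum of $\mu_\zeta$-strongly concave functions and is maximized at $\zeta^*(\theta)$. So

$$\langle\nabla_\zeta\Phi(x),\zeta^*-\zeta\rangle\ge\mu_\zeta\|\zeta^*-\zeta\|^2.\tag{9}$$

**Ascent.** Drop the index $k$. Projection multiplies $\zeta+\eta v^\zeta$ by $1-\tau$, where $0\le\tau\le\eta\|v\|/R'$. The step is therefore
$$x'-x=\eta v+\tau(0,\zeta^*-\zeta)-\tau(0,\zeta^*+\eta v^\zeta).$$
By (9), the middle term has nonnegative inner product with $\nabla\Phi(x)$. The last term has norm at most $\eta\|v\|/4$, because $\|\zeta^*+\eta v^\zeta\|\le R_0+1\le R'/4$. Smoothness and $2\kappa_\xi L\eta\le\frac15$ now give
$$\Phi(x')-\Phi(x)\ge\eta\|v\|\big(\tfrac12\|v\|-\tfrac54\|e\|\big)\ge\frac{\varepsilon}{10\kappa_\xi L}\big(\|\nabla\Phi(x)\|-\varepsilon-\tfrac72\|e\|\big).$$
The second step uses $\eta\|v\|=\frac{\varepsilon}{5\kappa_\xi L}\min\{1,\frac{\|v\|}{2\varepsilon}\}$ and $t\min\{1,\frac t{2\varepsilon}\}\ge t-\varepsilon$. Summing over $k$ gives $\mathbb E\|\nabla\Phi(\hat x)\|\le26\varepsilon$. The cost after initialization is $O(\lceil K/q\rceil S_1+KmS_2)=O(\kappa_\xi^3\varepsilon^{-3})$.

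Since $\nabla F(\theta)=\nabla_\theta\Phi(\theta,\zeta^*)$, (9) and smoothness give $\|\nabla F(\theta)\|\le(1+4\kappa_\zeta\kappa_\xi)\|\nabla\Phi(x)\|$. Theorem 3.1 completes the proof of Theorem 4.1. ∎

## D Proofs for the Oracles

### D.1 Proof of Theorem 5.3

We claim that, for every batch,

$$\mu_0\|\hat z-z^*\|\le\sqrt8\,d\,\|\hat{\mathbf B}-\mathbf B\|+\|\hat V(z^*)\|.\tag{10}$$

If $\|\hat{\mathbf B}-\mathbf B\|\ge\mu_0$, this holds because $\|\hat z-z^*\|\le\sqrt8\,d$. That case includes every batch with a singular Gram matrix. Otherwise, (3) and nonexpansiveness give
$$(\mu_0-\|\hat{\mathbf B}-\mathbf B\|)\|\hat z-z^*\|\le\|\hat{\mathbf B}(\tilde z-z^*)\|=\|\hat V(z^*)\|,$$
and (10) follows from the same diameter bound.

For one sample, the four blocks of $\hat{\mathbf B}$ have rank at most one, so its squared Frobenius norm is at most $2\lambda_{\max}^2+2(1+\gamma)^2\le2L^2$. For $N$ samples, it follows that $\mathbb E\|\hat{\mathbf B}-\mathbf B\|_F^2\le2L^2/N$. Also $\mathbb E\|\hat V(z^*)\|^2\le2\sigma^2/N$, since $V(z^*)=0$. Square (10) and take expectations. ∎

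### D.2 Proof of Theorem 5.4

Use the coordinates $y=\mathbf E^{-1/2}(z-z^*)$. Projection acts block by block, so it remains a Euclidean projection, now onto a set containing $0$. The step size becomes $1$. The field becomes $\mathbf By$, where we now write $\mathbf B$ for $\mathbf E^{1/2}\mathbf B_\theta\mathbf E^{1/2}$. It satisfies $\|\mathbf B\|\le\frac12$ and $\langle y,\mathbf By\rangle\ge\omega\|y\|^2$, so $\omega\le\frac12$.

Consider an exact step $\bar y=\mathcal P(y-\mathbf By)$, $y^+=\mathcal P(y-\mathbf B\bar y)$. Adding the projection inequalities $\langle y-\mathbf B\bar y-y^+,-y^+\rangle\le0$ and $\langle y-\mathbf By-\bar y,y^+-\bar y\rangle\le0$ gives
$$
\begin{aligned}
\|y^+\|^2&\le\|y\|^2-\|y-\bar y\|^2-\|y^+-\bar y\|^2+2\langle\mathbf B(y-\bar y),y^+-\bar y\rangle-2\langle\mathbf B\bar y,\bar y\rangle\\
&\le\|y\|^2-\tfrac34\|y-\bar y\|^2-2\omega\|\bar y\|^2\le(1-\omega/2)\|y\|^2.
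\end{aligned}
$$

Every batch is evaluated at points fixed before it is drawn. In the new coordinates, each evaluation therefore has root-mean-square error at most $s=\sigma\sqrt{2\eta_+/N}$. Each bracket in the algorithm differs from the exact field by three such errors. By nonexpansiveness, the actual step is within $\frac12\cdot3s+3s\le5s$ of the exact one, in root mean square. Hence
$$|y_1|\le2|y_0|+s,\qquad|y_{k+1}|\le(1-\omega/4)|y_k|+5s.$$
It follows that $|y_K|\le2(1-\omega/4)^{K-1}|y_0|+20s/\omega$. Returning to the original coordinates proves the theorem. ∎

## E Proof of the Main Theorem

For a random sequence, write $[x]=\frac1{T+1}\sum_{t=0}^T\mathbb E\|x_t\|^2$. Define
$$f_t=\nabla F(\theta_t),\qquad r_t=z_t-z^*(\theta_t),\qquad n_t=\hat g_t-f_t,\qquad e_t=g_t-f_t.$$

**Critic.** Condition 5.1 and the Lipschitz bound on $z^*$ give
$$|r_0|^2\le4\beta d^2+c,\qquad|r_{t+1}|^2\le\beta|r_t|^2+2\beta\kappa^2\eta^2|g_t|^2+c.$$
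Summing and using $\beta\le\frac12$,
$$[r]\le2\kappa^2\eta^2[g]+2c+\frac{8\beta d^2}{T+1}.$$
By (4) and the freshness of each batch, $[n]\le\sigma^2/N_\theta+2L^2[r]$.

**Momentum.** We have $e_0=n_0$ and
$$e_{t+1}=(1-\alpha)e_t+\alpha\Big(n_{t+1}+\tfrac{1-\alpha}\alpha(f_t-f_{t+1})\Big).$$
By convexity and $\alpha\ge\frac12$,
$$|e_0|^2\le2\alpha|n_0|^2,\qquad|e_{t+1}|^2\le(1-\alpha)|e_t|^2+2\alpha\big(|n_{t+1}|^2+9\kappa^2L^2\eta^2|g_t|^2\big).$$
Summing and inserting the critic bound,
$$[e]\le2[n]+18(\kappa L\eta)^2[g]\le26(\kappa L\eta)^2[g]+\frac{2\sigma^2}{N_\theta}+8L^2c+\frac{32\beta L^2d^2}{T+1}.$$

**Actor.** Smoothness of $F$ gives
$$F(\theta_{t+1})-F(\theta_t)\ge\tfrac\eta2\big(\|f_t\|^2+(1-3\kappa L\eta)\|g_t\|^2-\|e_t\|^2\big).$$
Since $\kappa L\eta\le\frac17$, we have $26(\kappa L\eta)^2\le1-3\kappa L\eta$. After summing, the terms in $[g]$ can therefore be dropped, leaving
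$$[f]\le\frac{2\Delta}{\eta(T+1)}+\frac{2\sigma^2}{N_\theta}+8L^2c+\frac{32\beta L^2d^2}{T+1}\le\Big(\frac13+\frac1{18}+\frac4{15}+\frac13\Big)\varepsilon'^2<\varepsilon'^2.$$
Thus $\mathbb E\|\nabla F(\hat\theta)\|\le h\varepsilon$, and Theorem 3.1 gives (2).

**Cost.** The gap $\Delta$ is finite because (1) is bounded on the feasible set. With $\eta=1/(7\kappa L)$ and $\beta=\frac12$, we can take $T$, $N_\theta$ and $1/c$ to be $O(\varepsilon^{-2})$. By Theorems 5.3 and 5.4, each oracle call then costs $O(\varepsilon^{-2})$ samples. The total is $O(\varepsilon^{-4})$. ∎
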